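# The universal strong law for nearest neighbors along sparse sequences of ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Among the $k_n\sim cn^\beta$ nearest neighbors of a point $(0<\beta<1)$, we average the responses of only those whose ranks lie in a fixed sequence $r_1<r_2<\dots$. Let $r_j=\lfloor\rho(j)\rfloor$, where $\rho$ is smoothly varying of index greater than one and $\rho(t)/t^2$ is eventually monotone. In Euclidean dimension $d\ge2$, this estimate is strongly pointwise consistent for all distributions with bounded response if and only if $r_j=O(j^2/\log\log j)$. Under this growth condition, in every dimension, the moment condition $E\rho(1+|Y|)<\infty$ suffices and cannot be weakened. Thus the ranks $\lfloor j^a\rfloor$, $1<a<2$, require exactly $E|Y|^a<\infty$, while along the squares the strong law fails in the plane for a noiseless binary response. Along the primes the exact condition is $E|Y|\log^+|Y|<\infty$.

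*AMS subject classification:* 62G08; 60F15; 62G30

*Keywords:* Nearest neighbor regression; Strong universal pointwise consistency; Subsequences; Order statistics; Small deviations

## 1 Introduction

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with $E|Y|<\infty$. Let $\mu$ be the law of $X$ and $m(x)=E(Y|X=x)$. Estimates $m_n$ obey the strong law for conditional expectations if

$$\text{almost surely } m_n(x)\to m(x)\quad\text{mod }\mu. \tag{1}$$

Walk's theorem [17] asserts (1), without further assumptions on $(X,Y)$, for the mean response of the neighbors of ranks $1,\dots,k_n$, where $k_n\sim cn^\beta$. We ask whether this remains true along a subsequence of the ranks, such as the primes or the squares.

For Kolmogorov's law, which Walk's theorem contains, passing to a subsequence changes nothing. For the ergodic theorem it leads to the work of Bourgain [1] and of Buczolich and Mauldin [2]. Nearest neighbors differ from both cases, because each observation drifts through the ranks as the sample grows. Skipping ranks is also used in practice to enlarge a neighborhood without using more points (Li *et al.* [12]).

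The classical results do not cover sparse ranks. Stone's [15] nearest neighbor theorem assumes nonincreasing weights. Devroye [4] proved (1) for bounded $Y$ with nonmonotone weights of size $O(1/k_n)$ on the first $k_n$ ranks, which allows only sets of ranks of positive density. Conditions on the growth of $k_n$ are studied in Devroye [5]. The recent work of Györfi *et al.* [10] concerns mean squared consistency with all of the first $k_n$ neighbors. We know of no earlier universal strong law for a set of ranks of density zero.

For smoothly varying ranks, Theorems 1–3 give the exact moment condition and, if $d\ge2$, the exact limit $j^2/\log\log j$ of admissible growth. Theorems 1 and 2 also settle the primes.

We truncate along geometric subsequences as in Etemadi [6] and Walk [17] (Lemma 1). A variant of Khas'minskii's lemma [11] gives exponential bounds for a fixed sample size (Lemmas 2 and 3). Near the threshold these bounds cannot be summed over $n$, and exponential sums are used to show that only a few sample sizes matter (Lemma 4). The counterexample combines small deviations with a planar set that shows different patterns from different directions (Lemmas 5 and 6), an idea reminiscent of Falconer [7].

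## 2 Results

Let $Y_{r,n}(x)$ be the response of the $r$th nearest neighbor of $x$ among $X_1,\dots,X_n$ in the Euclidean norm. Ties are broken either by indices (smaller index first) or at random, by independent uniform variables $V_i$ on $[0,1]$ attached to the observations. All statements hold for both rules.

Throughout, $k_n$ is nondecreasing and $k_n/n^\beta$ has a positive finite limit for some $0<\beta<1$. For integers $0=r_0<r_1<r_2<\dots$ and large $n$, put

$$m_n(x):=\frac1{l_n}\sum_{j=1}^{l_n}Y_{r_j,n}(x),\qquad l_n:=\max\{j:r_j\le k_n\}. \tag{2}$$

We consider two kinds of sequences.

**(R)** $r_j=\lfloor\rho(j)\rfloor$, where $\rho:[1,\infty)\to[1,\infty)$ is twice continuously differentiable, $\rho'\ge1$, $\rho(t)/t^2$ is eventually monotone, and $\varphi=\log\rho$ satisfies $t\varphi'(t)\to a$ and $t^2\varphi''(t)\to-a$ for some $a>1$.

**(P)** $r_j$ is the $j$th prime. In this case set $\rho(t)=t\log t$.

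Examples for (R) are $t^a$ and, for large $t$, the functions $t^2/(\log\log t)^b$. The decisive condition is

$$r_j=O(j^2/\log\log j). \tag{3}$$

**Theorem 1.** Assume (P), or (R) together with (3). If $E\rho(1+|Y|)<\infty$, then the estimate (2) satisfies (1).

**Theorem 2.** Assume (P) or (R). Let $X$ have a density, and let $Y\ge0$ be independent of $X$ with $E\rho(1+Y)=\infty$. Then for each $x$, almost surely $\limsup m_n(x)=\infty$.

**Theorem 3.** Assume (R), suppose that (3) fails, and let $d\ge2$. For each $\vartheta\in(0,1)$ there are a distribution $\mu$ and a compact set $F$ with $\mu(F)\ge1-\vartheta$ such that, for $Y=I_{[X\notin F]}$,

$$\text{almost surely }\ \limsup m_n(x)\ge c_a>0=m(x)\quad\text{for $\mu$-almost all }x\in F.$$

The constant $c_a$ depends only on $a$.

**Remark 1.** The threshold has the following interpretation. Measured in ranks, the position of the $k$th neighbor fluctuates by about $\sqrt k$. As in Chung's law of the iterated logarithm [3], the fluctuations of all of the first $k$ neighbors occasionally drop to about $\sqrt{k/\log\log k}$. Condition (3) says that the gaps between the selected ranks are at most of this order. We do not decide whether (3) is necessary when $d=1$.

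**Remark 2.** Our question was suggested by Lemma 3 of the preprint [17]. It bounds by $\gamma_d/n$ the probability that a given point $x$ is exactly the $k$th neighbor of $X$ in $\{x,X_2,\dots,X_n\}$. That bound is incorrect. Put mass $k/n\le1/2$ uniformly on $[1,1.1]$ and the rest on $[10,11]$. Then $x=0$ is the $k$th neighbor whenever $X$ and exactly $k-1$ of $X_2,\dots,X_n$ lie in the first interval, and this has probability of order $\sqrt k/n$. Walk's theorem remains true, since Lemma 1b below reduces it to bounded responses, treated in [4]. We do not use the lemmas of [17].

## 3 Proofs

We collect some facts, prove Lemmas 1–6, and then prove the theorems. The letters $c,C$ denote positive constants that may change. By Fubini's theorem, (1) is equivalent to almost sure convergence at $\mu$-almost every fixed $x$.

Fix $x$ and put

$$U:=\mu\{z:\|z-x\|<\|X-x\|\}+V\mu\{z:\|z-x\|=\|X-x\|\},$$

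where $V$ is uniform and independent of $(X,Y)$. Define $U_i$ likewise from $(X_i,V_i)$. The $U_i$ are independent and uniform on $[0,1]$, with order statistics $U_{1,n}<\dots<U_{n,n}$.

The distance $\|X-x\|$ is almost surely a function of $U$, and the conditional law of $Y$ given $U$ depends only on this distance. Both tie-breaking rules produce the same ordered distances. Hence, under either rule,

$$\text{given }U_1,\dots,U_n,\text{ the }Y_{r,n}(x)\text{ are independent with laws }P[Y\in\cdot\mid U=U_{r,n}]. \tag{4}$$

For an integrable function $Z$ of $(X,Y)$, the quantity $t^{-1}EZI_{[U\le t]}$ is a convex combination of the averages of $E(Z|X=\cdot)$ over an open and a closed ball around $x$. The differentiation theorem ([9], Section 24.2) therefore gives, as $t\downarrow0$,

$$t^{-1}EZI_{[U\le t]}\to E(Z|X=x),\qquad t^{-1}E|m(X)-m(x)|^pI_{[U\le t]}\to0\quad\text{mod }\mu, \tag{5}$$

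the latter if $p\ge1$ and $E|Y|^p<\infty$.

We use Stone's covering argument [15] in the form

$$\int EZI_{[U\le t]}\,\mu(dx)\le Ct\,EZ\qquad(Z\ge0). \tag{6}$$

To verify it with ties, condition on $X=z$. A point $x\ne z$ contributes only if the open ball around $x$ of radius $\|x-z\|$ has mass at most $t$. Within a cone with vertex $z$ and angular diameter less than $\pi/3$, such points have total mass at most $t$. The point $x=z$ also contributes at most $t$.

**Lemma 1.** Let $Z=f(Y)\ge0$ be integrable and $Z_{r,n}=f(Y_{r,n}(x))$. For $\mu$-almost all $x$, almost surely

a) $\max_{r\le k_n}Z_{r,n}=o(k_n)$,

b) $\limsup k_n^{-1}\sum_{r\le k_n}Z_{r,n}\le16\,E(Z|X=x)$.

**Proof.** Let $N$ run through the powers of 2 and put $k=k_{2N}$. Consider the $4k$ nearest neighbors at time $2N$. Under random tie-breaking, the number of them with index at most $N$ is hypergeometric with mean $2k$. Under tie-breaking by indices it is no smaller. So it is at least $k$, except with the summable probability $O(1/k)$. In that case these $4k$ points include the $k_n$ nearest neighbors at every time $n\in[N,2N]$.

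By (4), the joint law of their responses is the same under both rules, so we may estimate it under the random rule. Except with probability $O(1/k)$, all $4k$ points then have $U_i\le4k/N$. Since $k$ grows geometrically, (6) shows that for $\varepsilon>0$ the series

$$\sum_N 2N\,P[Z>\varepsilon k,\ U\le4k/N],\qquad\sum_N\frac{2N}{k^2}\,EZ^2I_{[Z\le k,\ U\le4k/N]}$$

have finite $\mu$-integrals. The first series and the Borel–Cantelli lemma give a).

By the second series and Chebyshev's inequality, the probability that $\sum_{i\le2N}Z_iI_{[Z_i\le k,\,U_i\le4k/N]}$ exceeds its mean by $\varepsilon k$ is summable. This mean is at most $8k(E(Z|X=x)+o(1))$ by (5). As $k\le2k_n$ eventually, b) follows. □

Let $\Gamma_h$ be the $h$th arrival time of a unit Poisson process. Its density is $\pi_h(t)=e^{-t}t^{h-1}/(h-1)!$.

**Lemma 2.** Let $r_l\le n/2$, and let $\psi_1,\dots,\psi_l,w$ be nonnegative measurable functions on $[0,\infty)$, with $w$ integrable. Suppose that for all $0\le i<l$ and $y\ge0$

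$$\int_0^\infty\Big(\sum_{i<j\le l}\psi_j(y+t)\pi_{r_j-r_i}(t)-w(y+t)\Big)^+dt\le\frac12 .$$

Then $E\prod_{j\le l}(1+\psi_j(nU_{r_j,n}))\le4\exp(2\int w)$.

**Proof.** With $k=r_l$, the density of $(nU_{r,n})_{r\le k}$ relative to that of $(\Gamma_r)_{r\le k}$ is

$$\frac{n!}{(n-k)!\,n^k}\,(1-y_k/n)_+^{\,n-k}e^{y_k}.$$

It is maximal at $y_k=k$, where it is at most 2 by Stirling's formula.

Put $W(y)=\int_y^\infty w$ and $H_i(y)=E\prod_{j>i}(1+\psi_j(y+\Gamma_{r_j}-\Gamma_{r_i}))$. It suffices to show $H_i\le2e^{2W}$. This holds for $i=l$. If it holds for all $j>i$, then

$$H_i(y)=1+\sum_{j>i}\int(\psi_jH_j)(y+t)\,\pi_{r_j-r_i}(t)\,dt\le1+\int_y^\infty2we^{2W}+e^{2W(y)}=2e^{2W(y)}.\qquad\square$$

Under (R) we have $\rho(t)=t^{a+o(1)}$, $\rho(ct)/\rho(t)\to c^a$, $r_j-r_{j-1}\asymp r_j/j$ and $\rho(l_n)\sim k_n$.

In Lemmas 3 and 4 we assume (R) and (3), so that $a\le2$. Fix $p\ne3/2$ with $(a+1)/2<p<a$, and let $q=p/(p-1)$. Note that $q<3$ if $a=2$. For a power $L$ of 2 write

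$$J_L=\{j:L\le j<2L\},\qquad K=\rho(L),\qquad s=\min_{j\in J_L}(r_j-r_{j-1})\asymp K/L .$$

**Lemma 3.** Let $i\ge0$, $A\ge2$ and $u=\sum_{j\in J_L,\,j>i}\pi_{r_j-r_i}$. Then

a) $\int uI_{[u>A/s]}\le Cs/A^2$,

b) $\int u^qI_{[u>A/s]}\le Cs^{2-q}A^{q-3}$ if $q<3$,

c) $\|u\|_q\le CLK^{-1/p}$.

**Proof.** The Poisson probabilities $\pi_h(t)$ are unimodal in $h$, have sum 1, and are at most $C(h+t)^{-1/2}$. Let the elements of $D\subset\mathbb N$ be at least $s$ apart. With at most two exceptions, each $\pi_h(t)$, $h\in D$, is bounded by the mean of the $s$ terms from $h$ towards the mode, and these groups of terms are disjoint. Thus

$$\sum_{h\in D}\pi_h(t)\le\frac1s+2\max_{h\in D}\pi_h(t). \tag{7}$$

In particular $u(t)\le1/s+C(s+t)^{-1/2}$. So $u(t)>A/s$ forces $s+t\le Cs^2/A^2$. Moreover $\int_0^tu\le t/s$, because at most every $s$th arrival is counted. This proves a) and shows that $u\le Cs^{-1/2}$.

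By a), the integral of $u^q$ over $[A<su\le2A]$ is at most $Cs^{2-q}A^{q-3}$. Summing over $A,2A,4A,\dots$ gives b). For $q>3$ the summation ends at $C\sqrt s$ and gives the bound $Cs^{(1-q)/2}$ instead.

For $A=2$ both bounds are $O(Ls^{1-q})$, since $s\le CL$ and $(a-1)(q-1)<2$. Also $\int u^qI_{[u\le2/s]}\le L(2/s)^{q-1}$. This yields c). □

The next lemma is the main step.

**Lemma 4.** For $\delta>0$ and $b\ge2$ there is $\varepsilon\in(0,1)$ such that the following holds for all large $N$. Let $N^{\beta/2}\le K\le N^{(1+\beta)/2}$ and $t_*=2\rho(2L)/N$. If $0\le g\le(\log N)^b$ and $\int_0^{t_*}g^p\le\varepsilon^pt_*$, then

$$P\Big[\max_{N\le n\le2N}S_n>4\delta L\Big]\le(\log N)^{-2},\qquad S_n:=\sum_{j\in J_L}g(U_{r_j,n}).$$

**Proof.** Put $\lambda=\log N$, $Q=\lambda^b$ and $\Lambda=L^2/K$. By (3), $\Lambda\ge c\log\lambda$. Call an event negligible if its probability is $O(e^{-c\lambda^2})$. A union of polynomially many (in $N$) such events is negligible.

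Outside a negligible event, $U_{r_j,n}\le t_*$ for all $j\in J_L$ and $n\ge N$. So we may assume $g=0$ beyond $t_*$.

*In the first step* we fix $n\in[N,2N]$. The function $\tilde g(y)=g(y/n)$ satisfies $\int(\tilde g+\tilde g^p)\le C\varepsilon K$. If $0<\theta\le1/Q$, then $e^{\theta\tilde g}\le1+2\theta\tilde g$. We apply Lemma 2 with $\psi_j=2\theta\tilde g$ for $j\in J_L$ and $\psi_j=0$ otherwise.

If $a<2$, take $\theta=c/(sQ)$ and $w=4\theta\tilde g/s$. Lemma 3a verifies the hypothesis, and

$$P[S_n>\delta L]\le4e^{-\theta L(\delta-C\varepsilon)}.$$

Here $\theta L\ge N^c$, so a union bound over $n$ finishes the proof.

Now let $a=2$. With $u$ as in Lemma 3, Young's inequality gives

$$\tilde g(y+t)u(t)\le\frac As(\tilde g+\tilde g^p)(y+t)+\Big(\frac sA\Big)^{q-1}u(t)^qI_{[u(t)>A/s]}.$$

By Lemma 3b the last term has integral at most $Cs/A^2$. We may therefore take $\theta=cA^2/s$ and $w=2\theta A(\tilde g+\tilde g^p)/s$. This bounds $P[S_n>\delta L]$ by $4e^{-\theta L(\delta-CA\varepsilon)}$, where $\theta L\asymp A^2\Lambda$. For any prescribed $B\ge2$, choosing first $A$ and then $\varepsilon$, we obtain

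$$P[S_n>\delta L]\le4e^{-B\Lambda}\le4\lambda^{-cB}. \tag{8}$$

If $\Lambda\ge\lambda$, a union bound again suffices. From now on let $1\le\Lambda\le\lambda$.

*In the second step* we smooth $g$ on a logarithmic scale. For fixed $n$, Rényi's representation [14] reads

$$W_{r,n}:=\log U_{r,n}=-\sum_{h=r}^ne_h/h$$

with independent standard exponential $e_h$. Write $W_{r_j,n}=\varphi(j)-\log n+\xi_{j,n}$, so that $E\xi_{j,n}=O(1/K)$. Split $[L,2L)$ into intervals $I$ with integer endpoints and length $|I|\asymp L/Q^{12}$.

The variance of $\xi_{j,n}$ is $O(1/K)$. That of $\xi_{j,n}-\xi_{j',n}$ is $O(Q^{-12}/K)$ for $j,j'$ in the same $I$. Since $\lambda/\sqrt K\le Q/L$, Bernstein's inequality shows that, outside a negligible event, for all $n\in[N,2N]$ and all $I$,

$$|\xi_{j,n}|\le\frac QL,\qquad|\xi_{j,n}-\xi_{j',n}|\le\frac1{LQ^5}\qquad(j,j'\in I). \tag{9}$$

Then $S_n=\sum_{j\in J_L}G(W_{r_j,n})$, where $G(z)=g(e^z)I_{[|z-\log(K/N)|\le3]}$. We have $\int G\le C\varepsilon$ and $\int G^2\le CQ^2$.

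Fix an even Schwartz probability density $\chi$ whose Fourier transform vanishes outside $[-1,1]$. Put $\Omega=LQ^3$, $\chi_\Omega(z)=\Omega\chi(\Omega z)$ and

$$H=G*\chi_\Omega,\qquad S_n^*=\sum_{j\in J_L}H(W_{r_j,n}).$$

Then $0\le H\le Q$, and $H$ has Lipschitz constant $CLQ^4$. Hence changing the arguments by $O(1/(LQ^5))$ changes $S_n^*$ by $o(L)$.

Let $M=\lfloor L/Q^3\rfloor$. The increment $W_{r_{j+M},n}-W_{r_j,n}$ is independent of $(e_h)_{h\ge r_{j+M}}$. It has a log-concave density $f$ and variance of order $M/(LK)\ge c/(L^2Q^3)$. A log-concave density is unimodal and bounded by the reciprocal of its standard deviation, so $f$ has total variation at most $CLQ^{3/2}$. Consequently

$$\big|E\big((G-H)(W_{r_j,n})\mid e_h,\ h\ge r_{j+M}\big)\big|\le Q\,\|f-f*\chi_\Omega\|_1\le CQ^{-1/2}.$$

Each residue class modulo $M$ contains $\asymp Q^3$ elements of $J_L$, and the centered summands are bounded by $2Q$. Apply Azuma's inequality within each class, with $j$ decreasing. The exceptional probabilities are $O(e^{-c\delta^2Q})$. So, outside a negligible event,

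$$|S_n-S_n^*|\le\delta L\qquad(N\le n\le2N). \tag{10}$$

*In the third step* we discard most sample sizes by a deterministic argument. Put

$$D_I(\zeta)=\sum_{j\in I}H(\zeta+\varphi(j))-\int_IH(\zeta+\varphi(t))\,dt .$$

We claim that

$$\Big|\sum_{j\in I}e^{\mathrm i\tau\varphi(j)}-\int_Ie^{\mathrm i\tau\varphi(t)}dt\Big|\le C\sqrt\Omega\qquad(|\tau|\le\Omega).$$

For $|\tau|\le L$ the derivative of the phase is monotone and at most $\pi$ in modulus, so the difference is $O(1)$ ([16], Lemma 4.8). For $|\tau|>L$ the integral is $O(1)$ by partial integration. The second derivative of the phase has order $|\tau|/L^2$, so van der Corput's estimate ([16], Theorem 5.9) bounds the sum by $C(|\tau|^{1/2}+L|\tau|^{-1/2})$. This proves the claim.

Plancherel's theorem now gives

$$\int D_I^2\le C\Omega\int G^2\le CLQ^5 .$$

Call $\zeta$ resonant if $|D_I(\zeta)|>\delta|I|$ for some $I$. Then $|D_I|>\delta|I|/2$ within distance $1/(LQ^5)$ of $\zeta$, and this neighborhood contributes at least $c\delta^2LQ^{-29}$ to $\int D_I^2$. There are $O(Q^{12})$ intervals $I$. Hence a $2/(LQ^5)$-separated set of resonant points has $O(Q^{46})$ elements.

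Call $n\in[N,2N]$ critical if $-\log n$ is within $Q/L$ of a resonant point. The critical $n$ can be divided into $O(Q^{52})$ deterministic groups, in each of which $\log n$ varies by at most $1/(LQ^5)$.

Let $n$ be noncritical. By (9), none of the numbers $\zeta_I=-\log n+\xi_{\min I,n}$ is resonant, and the intervals $\zeta_I+\varphi(I)$ overlap at most twice. Since $\varphi'\asymp1/L$,

$$S_n^*\le\sum_I\int_IH(\zeta_I+\varphi(t))\,dt+\delta L+o(L)\le C\varepsilon L+\delta L+o(L).$$

For small $\varepsilon$, (10) gives $S_n\le4\delta L$.

*In the fourth step* we treat a group of critical sizes with least element $n_0$ and greatest element $n_1$. Let $\Delta=\lceil CK/(LQ^5)\rceil$ with a large constant $C$, and note that $\Delta\ge N^c$.

Outside a negligible event, at most $\Delta$ of the $U_i$ with $n_0<i\le n_1$ lie below $t_*$. Then, for $r=r_j$, $j\in J_L$, and all $n$ in the group,

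$$W_{r-\Delta,n_0}\le W_{r,n}\le W_{r,n_0}.$$

By Rényi's representation the outer terms differ by $O(\Delta/K)=O(1/(LQ^5))$, again outside a negligible event. Thus $S_n^*=S_{n_0}^*+o(L)$, and (10) gives $S_n\le S_{n_0}+3\delta L$.

It remains to apply (8) once for each group. The total probability is $O(Q^{52}\lambda^{-cB})$, which is $o(\lambda^{-2})$ if $B$ was chosen large enough. □

The last two lemmas serve Theorem 3. Put $D_n(t)=\#\{i\le n:U_i\le t\}-nt$.

**Lemma 5.** Let $0<\tau\le1/2$ and $z>0$. With absolute constants,

a) $P[\sup_{t\le\tau}|D_n(t)|>z]\le Cn\tau/z^2$,

b) $P[\sup_{t\le\tau}|D_n(t)|\le z]\ge c\exp(-Cn\tau/z^2)$, if $z\ge C$ and $n\tau\ge C$.

**Proof.** Part a) is Doob's inequality for the martingale $D_n(t)/(1-t)$.

In b) we may assume $z^2\le n\tau$. Given their number, the points in $[0,\tau]$ have the same law as those of a Poisson process of rate $n$. Within $\sqrt{n\tau}$ of the mean $n\tau$, the binomial and Poisson probabilities are comparable. So it suffices to treat a centered unit Poisson process on $[0,n\tau]$.

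Cut this interval into pieces of length between $z^2$ and $2z^2$. By Donsker's theorem, from any starting point in $[-z/2,z/2]$ the process has probability at least $c$ of staying in $[-z,z]$ during one piece and ending in $[-z/2,z/2]$. The Markov property gives b). □

**Lemma 6.** Assume (R) and suppose that (3) fails. There is $c_a>0$ with the following property. For $w\in(0,1]$, $\varepsilon\in(0,1)$ and $n_*\in\mathbb N$ there is a finite system of closed black and white discs in the plane, carrying masses with totals $\varepsilon w$ and $(1-\varepsilon)w$ respectively, such that:

a) The diameter of each disc is smaller than its distance from the others.

b) Suppose that $\mu$ gives each disc its mass, and that the remaining mass is farther from the union of the discs than the diameter of this union. Suppose that $Y\ge0$, and $Y=1$ when $X$ is in a black disc. Then

$$P[m_n(x)\ge c_a\text{ for some }n\ge n_*]\ge1-\varepsilon$$

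for all $x$ in the white discs, apart from discs of total mass at most $\varepsilon w$.

**Proof.** Since $\rho(t)/t^2$ is eventually monotone and (3) fails, there is a sequence of integers $N\to\infty$ along which

$$\max_{\sqrt N\le n\le N}l_n^2/k_n=o(\log\log N). \tag{11}$$

All asymptotics refer to this sequence, with $w,\varepsilon,n_*$ fixed.

*In the first step* we choose sample sizes and partitions. Let $M=\lfloor(\log N)^{1/3}\rfloor$, and let $h_M$ be the greatest integer with $w2^{-h_M}\ge k_N/N$. For $1\le i\le M$ put

$$h_i=h_M-(M-i)M,\qquad t_i=w2^{-h_i},\qquad n_i=\min\{n:k_n/n\le2t_i\}.$$

Then $k_{n_i}\sim2n_it_i$, $\sqrt N\le n_i\le N$, $n_{i+1}\ge2^Mn_i$ and $t_1/t_M=N^{o(1)}$.

The set $T_i=\{j:1.2\,t_i\le r_j/n_i\le1.8\,t_i\}$ lies in $\{1,\dots,l_{n_i}\}$ and has at least $2c_al_{n_i}$ elements, where $c_a=(0.9^{1/a}-0.6^{1/a})/3$. The numbers $r_j/n_i$, $j\in T_i$, are at least $2\sigma_i$ apart, where $\sigma_i=ct_i/l_{n_i}$.

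Let $\gamma_0=t_M$. For $i\ge1$ let $\gamma_i$ be the number of the form $w2^{-h}$ in $(\varepsilon\sigma_i/200,\varepsilon\sigma_i/100]$. Then $\sigma_i=o(\gamma_{i-1})$, uniformly in $i$.

Let $\mathcal P_h$ be the dyadic partition of $[0,w)$ with mesh $w2^{-h}$. For each $[y,y+2t_i)\in\mathcal P_{h_i-1}$ and $j\in T_i$, take the interval of length $\sigma_i$ with left endpoint $y+r_j/n_i-\varepsilon\sigma_i/2$. Round its endpoints to multiples of $\gamma_i$, and discard it if its interior contains a multiple of $\gamma_{i-1}$.

Call the remaining intervals teeth. They are disjoint and lie in the right half of $[y,y+2t_i)$. For each $y$ at most $t_i/\gamma_{i-1}=o(l_{n_i})$ intervals are discarded, so at least $c_al_{n_i}$ teeth remain.

Let $\mathcal Q_i$ be the partition generated by the endpoints of these teeth and the multiples of $\gamma_{i-1}$. Each of the partitions $\mathcal P_0,\dots,\mathcal P_{h_M},\mathcal Q_1,\dots,\mathcal Q_M$ refines its predecessor.

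*In the second step* we place the mass in the plane. An interval $Z\in\mathcal Q_M$ is coded by digits $\alpha_1,\dots,\alpha_{h_M}\in\{0,1\}$ and $\alpha'_1,\dots,\alpha'_M\in\{0,1,2,\dots\}$. They give the position, counted from the left, of each successive ancestor of $Z$ within the preceding one. Let $v=2h_M+1$, and let $\omega>0$ be small, depending on $N$. Put a white point of mass $(1-\varepsilon)|Z|$ at

$$\Big(\sum_h\alpha_h\omega^h+\sum_i\alpha_i'\omega^{v+h_i-1/2},\ \ \sum_h\alpha_h\omega^{2h}\Big),$$

and a black point of mass $\varepsilon|Z|$ at distance $\omega^v$ vertically below it.

Let $h=h_i$, and let $x$ be a white point with $\alpha_h=0$. It belongs to the left half of some $[y,y+2t_i)\in\mathcal P_{h-1}$. As $\omega\to0$, the distances from $x$ are $o(\omega^h)$ for points of the left half, $\sim\omega^h$ for points of the right half, and at least $\omega^{h-1}/2$ for all other points.

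For $z,z'$ in the right half,

$$\|z-x\|^2-\|z'-x\|^2=\langle z-z',z+z'-2x\rangle,$$

and the coordinates of $z+z'-2x$ are $\sim2\omega^h$ and $\sim2\omega^{2h}$. We compare the horizontal and vertical terms of this inner product.

- If the codes first differ in $\alpha_{h'}$, $h'>h$, the horizontal term has order $\omega^{h+h'}$. The vertical term is $O(\omega^{2h+2h'})$.
- If they first differ in $\alpha'_{i'}$, $i'\le i$, the horizontal term has order at least $\omega^{v+2h-1/2}$. The vertical term is $O(\omega^{v+2h})$.
- If $z$ is black, $z'$ is white, and both belong to the same interval of $\mathcal Q_i$, the vertical term is $\sim-2\omega^{v+2h}$. The horizontal term is $O(\omega^{v+2h+1/2})$.

So a growing ball around $x$ first covers the left half, which has mass $t_i$. It then covers the $\mathcal Q_i$-intervals of the right half from left to right, and in each of them it covers the black mass before the white mass.

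These finitely many strict inequalities persist when the points are replaced by sufficiently small discs, and then a) holds as well. In the situation of b), let $x$ lie in a white disc with $\alpha_{h_i}=0$. For each of the at least $c_al_{n_i}$ indices $j$ belonging to teeth, we obtain almost surely

$$|U_{r_j,n_i}-r_j/n_i|\le\varepsilon\sigma_i/4\quad\Longrightarrow\quad Y_{r_j,n_i}(x)=1. \tag{12}$$

*In the third step* we show that the sample hits the teeth. Except for a fraction $o(1)$ of the white mass, $\alpha_{h_i}=0$ for at least $M/3$ values of $i$. Fix $x$ in such a disc.

Put $n_0=0$ and $z_i=\varepsilon n_i\sigma_i/10$. Then $z_i\to\infty$, and $n_it_i/z_i^2=o(\log\log N)$ by (11). The events

$$\Big[\sup_{t\le2t_i}|D_{n_i}(t)-D_{n_{i-1}}(t)|\le z_i\Big],\qquad1\le i\le M,$$

are independent. By Lemma 5b each has probability at least $(\log N)^{-o(1)}\ge M^{-1/2}$. With probability $1-o(1)$, one of them occurs for an $i$ with $\alpha_{h_i}=0$.

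By Lemma 5a, $\sup_{t\le2t_i}|D_{n_{i-1}}(t)|\le z_i$ for all $i$, except with probability $O(M2^{-M}\log\log N)=o(1)$. When both bounds hold, $|D_{n_i}|\le\varepsilon n_i\sigma_i/5$ on $[0,2t_i]$. This implies the premise of (12) for all $j\in T_i$, and hence $m_{n_i}(x)\ge c_a$. Taking $N$ large completes the proof. □

**Proof of Theorem 1.** Assume first (R) and (3). Choose $\eta>0$ with $p(1+2\eta)<a$, so that $E|Y|^{p(1+2\eta)}<\infty$. Fix $x$ outside the null sets of (5) and Lemma 1. Then

$$E|Y|^{p(1+2\eta)}I_{[U\le t]}\le Ct\qquad(t>0), \tag{13}$$

with $C$ depending on $x$. Lemma 1a, applied to $\rho(1+|Y|)$, gives

$$\text{almost surely }\max_{r\le k_n}|Y_{r,n}(x)|=o(l_n). \tag{14}$$

For a power $N$ of 2 and $N\le n<2N$, put $T=(\log N)^{3/\eta}$.

*In the first step* we show that responses of modulus greater than $T$ contribute $o(1)$ to $m_n(x)$. We use an exponential bound after truncation, in the manner of Fuk and Nagaev [8].

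Let $\delta>0$ and $\theta=2\log n/(\delta l_n)$. Choose $\varepsilon>0$ so small that $n^{2\varepsilon/\delta}\le l_n^{\eta/2}$ eventually. Treating $z\le\sqrt{l_n}$ and $z>\sqrt{l_n}$ separately, we find for large $n$

$$e^{\theta z}-1\le\theta ze^{\theta z}\le2\theta z^{1+\eta}\qquad(1\le z\le\varepsilon l_n).$$

Put

$$Z_j=|Y_{r_j,n}(x)|\,I_{[T<|Y_{r_j,n}(x)|\le\varepsilon l_n,\ nU_{r_j,n}\le4r_j\log n]}.$$

Let $f(y)=E(|Y|^{1+\eta}I_{[|Y|>T]}\mid U=y/n)$, with $f=0$ beyond $n$, and $\psi_j=2\theta fI_{[0,\,4r_j\log n]}$. By (4),

$$E\exp\Big(\theta\sum_{j\le l_n}Z_j\Big)\le E\prod_{j\le l_n}(1+\psi_j(nU_{r_j,n})).$$

Jensen's inequality and (13) give $\int_0^yf^p\le CT^{-\eta p}y$. Apply Hölder's inequality and Lemma 3c on each block $J_L$. For all $i$ and $y$,

$$\int\sum_{i<j\le l_n}\psi_j(y+t)\pi_{r_j-r_i}(t)\,dt\le C\theta T^{-\eta}\sum_{L\le l_n}(K\log n)^{1/p}LK^{-1/p}\le\frac{C(\log n)^2}{\delta T^\eta}\to0.$$

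Lemma 2 with $w=0$ yields $P[\sum_jZ_j>\delta l_n]\le4n^{-2}$ for large $n$.

Almost surely all spacings of $U_1,\dots,U_n$ in $[0,1]$ are eventually at most $4\log n/n$, since the exceptional probability is at most $(n+1)n^{-4}$. With (14), this shows that eventually $Z_j=|Y_{r_j,n}(x)|I_{[|Y_{r_j,n}(x)|>T]}$ for all $j\le l_n$. The Borel–Cantelli lemma proves the claim.

*In the second step* we treat the truncated responses. Put

$$g(t)=\big|E(YI_{[|Y|\le T]}\mid U=t)-m(x)\big|,$$

so that $g\le2T$ eventually. By (4) and Hoeffding's inequality, the mean of the truncated responses almost surely differs by $o(1)$ from its conditional expectation given $U_1,\dots,U_n$. It remains to prove

$$\text{almost surely }\ \frac1{l_n}\sum_{j\le l_n}g(U_{r_j,n})\to0. \tag{15}$$

By (5) and (13), as $t\to0$ and $T\to\infty$,

$$\frac1t\int_0^tg^p\le\frac{2^p}tE\big(|m(X)-m(x)|^p+|Y|^pI_{[|Y|>T]}\big)I_{[U\le t]}\to0 .$$

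Hence, for fixed $\delta$ and large $N$, Lemma 4 applies to every power $L$ of 2 with $l_N/(2T^2)\le L\le l_{2N}$. There are $O(\log\log N)$ such $L$, and $\sum_N\log\log N/(\log N)^2<\infty$ over the powers of 2.

The indices $j<l_N/T^2$ contribute at most $2/T$ to (15). The other indices are covered by such blocks $J_L$ with $L\le l_n$, whose lengths add up to at most $2l_n$. So the upper limit in (15) is almost surely at most $8\delta$. This proves the theorem under (R).

*Now assume (P).* Then $l_n\sim k_n/\log k_n$, and we truncate at $T=k_n^{1/4}$. For an integer $A\ge2$ let $Z=|Y|\log|Y|\,I_{[|Y|>A]}$. For large $n$,

$$|Y|I_{[|Y|>T]}\le4Z/\log k_n .$$

By Lemma 1b, the contribution of the large responses has upper limit at most $64E(Z|X=x)$. This tends to 0 mod $\mu$ as $A\to\infty$.

Hoeffding's inequality again reduces the assertion to (15). Almost surely $U_{k_n,n}\le2k_n/n$ eventually, so it suffices to consider $\tilde g(y)=g(y/n)I_{[y\le2k_n]}$. By (5), applied also to the variables $|Y|I_{[|Y|>A]}$, we have $\int\tilde g=o(k_n)$.

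Let $u=\sum_{j>i}\pi_{r_j-r_i}$, so that $u\le1$. For $t\ge\sqrt{k_n}$, cut $\mathbb N$ into intervals of length $s=\lceil\sqrt t\,\rceil$. By the Brun–Titchmarsh inequality [13], each contains at most $2s/\log s$ of the numbers $r_j-r_i$. By (7), applied to the even and the odd intervals separately, the maxima of $\pi_h(t)$ over these intervals add up to at most $C/s$. Thus $u(t)\le C/\log k_n$ for $t\ge\sqrt{k_n}$.

Lemma 2 therefore applies with $\theta=k_n^{-3/4}/8$, $\psi_j=2\theta\tilde g$ and $w=C\theta\tilde g/\log k_n$. Since $\int w=o(\theta l_n)$, we get for large $n$

$$P\Big[\sum_{j\le l_n}\tilde g(nU_{r_j,n})>\delta l_n\Big]\le4e^{-\delta\theta l_n/2}.$$

This is summable, and (15) follows. □

**Proof of Theorem 2.** Ties have probability zero. Fix $A>0$. For large $i$ put $r=r_{l_i}$, and let $B_i$ be the event that $Y_i>Al_i$ and the rank of $U_i$ among $U_1,\dots,U_i$ lies in $(r/2,r]$.

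These sequential ranks are independent and uniformly distributed, and they are independent of the responses. So the $B_i$ are independent, and

$$\sum_iP(B_i)\ge c\sum_{i\ge i_0}i^{\beta-1}P[\rho(1+Y)>Ci^\beta]=\infty,$$

where $C$ depends on $A$. Almost surely infinitely many $B_i$ occur.

By binomial tail bounds, almost surely $U_{r+1,4i}<U_{\lfloor r/2\rfloor,i}$ for all large $i$. On $B_i$ the rank of $U_i$ therefore exceeds $r$ at time $4i$. Ranks increase in unit steps, so this rank equals $r$ at some time $n\in[i,4i]$. For this $n$, and $i$ large,

$$m_n(x)\ge Al_i/l_{4i}\ge A/4 .$$

Since $A$ is arbitrary, the assertion follows. □

**Proof of Theorem 3.** It suffices to take $d=2$. Start with one white disc of mass 1, and let $\varepsilon_\nu=\vartheta2^{-\nu}$. At stage $\nu=1,2,\dots$ replace each white disc, of mass $w$ say, by a scaled copy, placed inside it, of the system of Lemma 6 for $w$, $\varepsilon_\nu$ and $n_*=\nu$. Each black disc receives its mass uniformly and is not changed again.

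This defines a probability measure $\mu$. Let $F$ be the compact set of points that lie in a white disc at every stage. Then $\mu(F)=\prod(1-\varepsilon_\nu)\ge1-\vartheta$, and $Y=I_{[X\notin F]}$ has $m=0$ on $F$.

By Lemma 6a, each copy satisfies the hypotheses of Lemma 6b, which is invariant under translation and scaling. Hence

$$\int_FP\big[m_n(x)<c_a\text{ for all }n\ge\nu\big]\,\mu(dx)\le2\varepsilon_\nu .$$

The left-hand side is nondecreasing in $\nu$, so it vanishes for every $\nu$. This is the assertion. □
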